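# On the undecidability of simultaneous prescribed-time stabilization with power-type gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed-time controller brings the state to zero at a chosen time by means of diverging gains, which in practice are frozen shortly before that time. We consider linear dynamic state feedback, of arbitrary order, for a plant that is only known to belong to a finite list of controllable linear systems. We prove that no algorithm decides whether the list has a prescribed-time controller of power type, that is, one whose gains have convergent Puiseux expansions at the terminal time, as rational gains do. It is also undecidable whether the list has a prescribed-time controller whose frozen-time eigenvalues have real parts tending to $-\infty$. This second result needs no power-type assumption. Both results hold with two inputs, a fixed state dimension and a bounded number of plants. On the positive side, a power-type prescribed-time controller can be redesigned so that freezing preserves stability if and only if the plants have a common linear time-invariant stabilizer. An example shows that such a stabilizer need not exist.

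## 1. Introduction

In prescribed-time control, the convergence time $\tau$ is a design parameter. The standard linear designs use gains that grow like powers of $1/(\tau-t)$; see Song et al. (2017), Holloway and Krstic (2019), Zhou (2020), and Shakouri and Assadian (2022). Several of them tolerate unknown parameters if the plant has a canonical form. This leads to a basic question: which sets of plants can be handled by one such controller?

A second question comes from implementation. Shakouri (2022) showed that singular gains are unavoidable and studied the usual remedy, which is to freeze them shortly before $\tau$. Theorem 3 and Corollary 3 of that paper assert that the frozen loop is eventually stable whenever the moduli of the gains have finite or infinite limits. A prescribed-time controller for an unknown plant would then supply a linear time-invariant (LTI) stabilizer for it. Later work has examined sensitivity to noise (Aldana-López et al., 2023) and the terminal error caused by freezing (Abdel Aal et al., 2026).

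For a finite list of plants, these are questions of simultaneous stabilization. Blondel and Gevers (1993) proved that simultaneous stabilizability of three plants has no test made of finitely many arithmetic operations and sign conditions. Their theorem does not exclude an algorithm. Static output feedback problems are NP-hard (Blondel and Tsitsiklis, 1997; Löfberg, 2026), and stabilization by static output feedback is complete for the existential theory of the reals (Liu, 2026), but these problems are decidable. Undecidability in Turing's sense is known for switched systems (Blondel and Tsitsiklis, 2000). In our setting the plant never switches.

This paper has three results.

- Theorem 1 shows that a power-type prescribed-time controller can be redesigned to have the frozen-time eigenvalues of any chosen LTI loop, together with some negative real ones. Safe freezing is therefore possible exactly when a common LTI stabilizer exists.
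- Theorem 2, the main result, shows that the existence of a power-type prescribed-time controller is undecidable, even for two-input plants that share a stabilizing constant gain.
- Theorem 3 shows that the existence of a prescribed-time controller whose frozen loops decay arbitrarily fast is undecidable. The same holds for simultaneous LTI stabilization at every decay rate with bounded controller order.

The proofs of Theorems 2 and 3 encode equations between differential operators as calibration errors in the state sensor of two integrator chains. Section 4 gives a counterexample to the two assertions of Shakouri (2022) quoted above, in which no redesign can make freezing safe.

## 2. Preliminaries

### 2.1. Notations

Fix $\tau>0$ and put $\rho=1/(\tau-t)$, so that $\dot\rho=\rho^2$. We write $\partial=d/dt$ and $\mathbb N=\{0,1,\dots\}$. The largest real part of an eigenvalue of $A$ is $\lambda_{\max}(A)$, and $D^+$ is the upper right Dini derivative. The letter $C$ denotes positive constants. Estimates are meant for sufficiently large $\rho$.

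Let $\mathbb F$ be the field of germs at $\tau^-$ of convergent real Puiseux series $\sum_{j\le j_0}c_j\rho^{j/N}$, where $N\ge1$ is an integer. It is real closed and closed under differentiation. A germ is *meromorphic* if only integer powers occur.

Let $\mathcal D=\mathbb F[\partial]$ be the ring of differential operators, with $\partial a=a\partial+\dot a$. A *differential expression* in some signals is a sum of operators in $\mathcal D$ applied to them.

### 2.2. Problem Formulation

Consider a finite family $\mathcal P$ of plants
$$\dot x=F_ix+G_iu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
A controller of order $q\ge0$ has the form
$$\begin{bmatrix}u\\ \dot z\end{bmatrix}=K(t)\chi,\qquad \chi=\begin{bmatrix}x\\ z\end{bmatrix},\qquad z\in\mathbb R^q, \tag{2}$$
where $K$ is continuous on $[0,\tau)$ and independent of $i$. The closed loops are
$$\dot\chi=A_i(t)\chi,\qquad A_i=\operatorname{diag}(F_i,0)+\operatorname{diag}(G_i,I_q)K. \tag{3}$$

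**Definition 1.** A system is *prescribed-time attractive* (PTA) if all its solutions tend to zero as $t\to\tau^-$. Controller (2) is:

- a *PT controller* for $\mathcal P$ if every loop (3) is PTA;
- of *power type* if the germs of the entries of $K$ lie in $\mathbb F$, and *Laurent* if the entries are polynomials in $\rho$ and $1/\rho$;
- *freezable* if $\lambda_{\max}(A_i(t))<0$ for every $i$ and all $t$ near $\tau$;
- *rapidly freezable* if $\lambda_{\max}(A_i(t))\to-\infty$ for every $i$.

No bound is placed on the order $q$ in the following problems.

**Problem 1.** When can a power-type PT controller be replaced by a freezable one?

**Problem 2.** Given rational matrices $(F_i,G_i)$, decide whether a power-type PT controller exists.

**Problem 3.** Given rational matrices $(F_i,G_i)$, decide whether a rapidly freezable PT controller exists.

## 3. Main Results

Problem 1 is answered in Corollary 1. Theorems 2 and 3 show that Problems 2 and 3 have no algorithmic solution. We begin with two lemmas for Theorem 1.

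**Lemma 1** (Hukuhara–Turrittin; see Wasow, 1965, Section 19). *If $A$ is of power type, then near $\tau$ the system $\dot\chi=A\chi$ has a complex fundamental matrix $\Psi\operatorname{diag}(e^{\phi_j})$. Each $\phi_j$ is a polynomial without constant term in a fractional power of $\rho$, and $\Psi,\Psi^{-1}$ are bounded by a power of $\rho$.*

**Lemma 2.** *Let $A$ and $H$ be of power type, and let $\dot\chi=A\chi$ be PTA with transition matrix $\Phi$. There is an $N$ such that, for $t'\le t$ near $\tau$,*
$$\|H(t)\Phi(t,t')\|\le C\rho(t')^N\big(\|H(t)\Phi(t,0)\|+1/\rho(t)\big).$$

**Proof.** Let $\Psi_j$ be the columns of $\Psi$ and $\Psi^j$ the rows of $\Psi^{-1}$. Then
$$\Phi(t,t')=\sum_j\Psi_j(t)\,e^{\phi_j(t)-\phi_j(t')}\,\Psi^j(t').$$
The solution $\Psi_je^{\phi_j}$ tends to zero, so $\operatorname{Re}\phi_j$ either vanishes identically or tends to $-\infty$. In the first case, $\|H\Psi_j\|\le C\|H\Phi(t,0)\|$. In the second, $\rho^{N'}e^{\operatorname{Re}\phi_j}$ is eventually decreasing for every $N'$. The exponential factor then has modulus at most $(\rho(t')/\rho(t))^{N'}$, and it suffices to take $N'$ large. $\square$

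**Theorem 1.** *Let $K$ be a power-type PT controller for a finite family $\mathcal P$, and let $K_0$ be any LTI controller. Then $\mathcal P$ has a power-type PT controller whose frozen-time eigenvalues, for every plant and every $t\in[0,\tau)$, are the eigenvalues of the loop with $K_0$ together with negative real numbers. The new controller is Laurent if $K$ is meromorphic at $\tau$. Its input is bounded if that of $K$ is.*

**Proof.** Equalize the orders by adding decoupled states $\dot z=-\rho z$ to $K$ or $\dot z=-z$ to $K_0$. Let $\lambda=\rho^M$, with the integer $M$ chosen below. Truncate the expansion of $K$ to a finite sum $\tilde K=K+O(\rho^{-M})$, and put $v=(\tilde K-K_0)\chi$. The new controller is
$$\begin{bmatrix}u\\ \dot z\end{bmatrix}=K_0\chi+\lambda^2\psi,\qquad \psi=\zeta_2-\zeta_1/\rho,$$
$$\dot\zeta_1=-\lambda\zeta_1+v,\qquad \dot\zeta_2=-\lambda\zeta_2+v/\rho. \tag{4}$$

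If $\rho$ is frozen, then $\dot\psi=-\lambda\psi$. The loop is block triangular in $(\psi,\chi,\zeta_1)$, which proves the claim on eigenvalues.

If $\rho$ is running, then $\dot\psi=-\lambda\psi+\zeta_1$. Put $\epsilon_1=\lambda\zeta_1-v$ and $\epsilon_2=\lambda^2\psi-v$. Choose an integer $N\ge1$, independent of $M$, such that
$$\rho\|v\|+\|\dot v\|\le C\rho^N(\|\chi\|+\|\epsilon\|).$$
Increase $N$ so that Lemma 2 holds for each original loop, both with $H=I$ and with $H$ the first block row of $K$. Since $\dot\lambda/\lambda=M\rho$,
$$\dot\epsilon=\lambda\begin{bmatrix}-I&0\\ I&-I\end{bmatrix}\epsilon+O\big(\rho^N(\|\chi\|+\|\epsilon\|)\big).$$
Take $M=2N+1$ and $E=\rho^N\|\epsilon\|$. On some interval $[t_0,\tau)$ we have $D^+E\le-\frac\lambda4(E-\|\chi\|)$. Hence $E(t)\le E(t_0)+\sup_{[t_0,t]}\|\chi\|$.

The first equation of (4) is the original controller with the added term $(\tilde K-K)\chi+\epsilon_2$. Lemma 2 and variation of constants give
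$$\|\chi(t)\|\le o(1)\Big(1+\int_{t_0}^t(\|\chi\|+E)\,dt'\Big).$$
By Gronwall's inequality, $\chi$ and $E$ are bounded. Thus $\chi\to0$ and $\epsilon\to0$. Also $\zeta_1=(\epsilon_1+v)/\lambda\to0$ and $\lambda\psi=(\epsilon_2+v)/\lambda\to0$, so the new loops are PTA. The same integral estimate, with $H$ the first block row of $K$, proves the claim on the input. $\square$

**Corollary 1.** *A finite family with a power-type PT controller has a freezable PT controller if and only if it has a common LTI stabilizer. In that case the controller can be chosen so that, for every initial state, freezing at time $t_s$ gives $\sup_{t\ge t_s}\|x(t)\|\to0$ as $t_s\to\tau^-$.*

**Proof.** Necessity holds because a frozen controller is LTI. For sufficiency, use a stabilizing $K_0$ in (4). After freezing, the stable loop with $K_0$ receives a signal of $L^1$ norm $\lambda(t_s)\|\psi(t_s)\|$. This number and $\chi(t_s)$ both tend to zero. $\square$

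**Remark 1.** It is familiar from gain scheduling that frozen dynamics depend on the realization of the controller (Rugh and Shamma, 2000). The filter in (4) exploits this. It passes its input almost unchanged while the clock runs, and blocks it when the clock stops.

We now construct the families used in Theorems 2 and 3. Let $y_2,\dots,y_J$ be unknown operators and let $y_0=1$. The index $1$ is reserved. A *form* is an expression
$$a=\sum_{j\ne1}y_j\,a_j(\partial),\qquad a_j\in\mathbb Z[s],\quad \deg a_j\le2.$$
An *equation system* $\mathcal S$ is a finite list of equations $a\cdot b=c$ between forms. We always include the trivial equations $0\cdot y_j=0$ and $1\cdot y_j=y_j$ for $j=0,2,\dots,J$.

Put $k=J+9$, $n=2k$ and $m=2$. In the space $\mathbb R^{n+2}$ of pairs $(x,u)$, let $e_0,\dots,e_{k-1},f_0,\dots,f_{k-1}$ be the coordinate vectors of $x$, and let $e_k,f_k$ be those of $u$. Define
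$$P_0=\sum_{j=0}^ke_js^j,\qquad Q_0=\sum_{j=0}^kf_js^j,\qquad a^e=\sum_je_ja_j(s),\qquad a^f=\sum_jf_ja_j(s).$$
Write $[P,Q]$ for the plant whose smooth trajectories are $(x,u)=P(\partial)\xi_1+Q(\partial)\xi_2$. Thus $[P_0,Q_0]$ consists of two chains of $k$ integrators; call its matrices $(F_0,G_0)$.

For a small rational $\eta>0$, the family $\mathcal P(\mathcal S)$ consists of the two plants
$$[P_0+\eta a^f,\ Q_0],\qquad [P_0+\eta a^f,\ Q_0+\eta s^6(b^e+\eta c^f)] \tag{5}$$
for each equation $a\cdot b=c$, together with
$$[P_0+\eta s^6f_j,\ Q_0],\qquad j=0,2,\dots,J. \tag{6}$$

In each plant $u=\xi^{(k)}$, and $x$ is the nominal state multiplied by a rational matrix $T=I+O(\eta)$. The plant is therefore the controllable pair $(TF_0T^{-1},TG_0)$. Fix a rational stabilizing gain for $(F_0,G_0)$, and halve $\eta$ until every $T$ is invertible and this gain stabilizes every plant. The construction is effective.

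The purpose of (5) is to force $(b,\eta c)$ onto the line through $(1,\eta a)$. Expressing a product by collinearity goes back to von Staudt.

The next two lemmas turn a solution of $\mathcal S$ into a controller.

**Lemma 3.** *Let $N\ge2$ and $\mu_j=N\sum_{i=j+1}^li$. Let $L=\sum_{j=0}^l\gamma_j\partial^j$, where $\gamma_j$ is a polynomial in $\rho$ with leading term $\rho^{\mu_j}$. For a smooth scalar function $z$, put*
$$\sigma_j=\sum_{i\le j}\gamma_iz^{(i)},\qquad V=\max_{j<l}2^j|\sigma_j|.$$
*Whenever $2^l|Lz|\le V$, we have $D^+V\le-\rho^2V/4$. This also holds if $\rho$ is frozen at a large value.*

**Proof.** With $\sigma_{-1}=0$ and $\sigma_l=Lz$,
$$\dot\sigma_j=\sum_{i\le j}\Big(\frac{\gamma_i}{\gamma_{i+1}}(\sigma_{i+1}-\sigma_i)+\frac{\dot\gamma_i}{\gamma_i}(\sigma_i-\sigma_{i-1})\Big).$$
Here $\gamma_i/\gamma_{i+1}\sim\rho^{N(i+1)}$ and $\dot\gamma_i/\gamma_i=O(\rho)$. Therefore
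$$\dot\sigma_j=\rho^{N(j+1)}\big(\sigma_{j+1}-\sigma_j+o(1)V\big).$$
At any index attaining the maximum, $|\sigma_{j+1}|\le|\sigma_j|/2$, and the claim follows. $\square$

**Lemma 4.** *If $\mathcal S$ has a solution in $\mathcal D$ with meromorphic coefficients, then $\mathcal P(\mathcal S)$ has a PT controller that is meromorphic at $\tau$ and gives $u\to0$. If the solution has constant coefficients, the gains are polynomials in $\rho$, and $\lambda_{\max}(A_i(t))\le-\rho^2/8$ near $\tau$.*

**Proof.** *Step 1: a common output.* Put $y_1=-\sum_{j\ge2}y_j\partial^{j-1}$ and $y_j=0$ for $j>J$. Then $\sum_jy_j\partial^j=1$. Define an operator matrix $W$ by $We_j=(y_j,0)^T$ and $Wf_j=(0,y_j)^T$. It acts only on $x$, and $WP_0=(1,0)^T$, $WQ_0=(0,1)^T$.

Since $ab=c$, the signal $w=Wx$ satisfies
$$w_1=\xi_1+X\xi_2,\qquad w_2=\xi_2+Yw_1 \tag{7}$$
in every plant. For (5), $Y=\eta a$ and $X$ is $0$ or $\eta b\partial^6$. For (6), $X=0$ and $Y=\eta y_j\partial^6$. Thus $w$ is a flat output of every plant (Fliess et al., 1995).

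*Step 2: the controller.* Choose $r$ larger than the orders of $W$ and of all the operators $X,Y$. Put $h=k+r$ and $l=2h+r$. With $\mu_j$ as in Lemma 3, define
$$\Gamma=\sum_{j<h}\rho^{\mu_j}\partial^j,\qquad \Lambda=\sum_{j=0}^{h+r}\rho^{\mu_{h+j}}\partial^j,\qquad L=\partial^h\Lambda+\Gamma.$$
Differentiating a coefficient raises its exponent by $1$, whereas $\mu_{j-1}-\mu_j\ge2$. By Leibniz's rule, $L$ satisfies the hypothesis of Lemma 3, and the coefficient of $\partial^j$ in $\partial^r\Lambda$ is $O(\rho^{\mu_{j+k}})$. Since $|\gamma_jz^{(j)}|\le2V$ for $j<l$,
$$|\partial^r\Lambda z|\le C\rho^{-N}V. \tag{8}$$

Take two copies of these operators. The second has $N=N_2=2$, and the first has $N=N_1$, chosen below. The controller is
$$\partial^r\psi_i=w_i,\qquad \Lambda_iz_i=\psi_i,\qquad u_i=-\Gamma_iz_i,\qquad i=1,2. \tag{9}$$
The last two equations are realized with the states $z_i^{(j)}$, $j<h+r$. An equation $\partial^r\psi=\sum_{j<r}\partial^j(E_jv)$ is realized by
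$$\dot\zeta_j=\zeta_{j+1}+E_{r-j}v\quad(1\le j\le r),\qquad \zeta_1=\psi,\quad \zeta_{r+1}=0. \tag{10}$$
Using (10) with $v=x$ puts (9) in the form (2). Gains defined only near $\tau$ are extended continuously to $[0,\tau)$.

*Step 3: the second channel.* Along a closed-loop solution, collect in a vector $Z$:

- the derivatives $\xi_2^{(j)}$ for $j<k$;
- the derivatives $z_2^{(j)}$ for $j<h+r$;
- the variables (10) for the equation $\partial^r\psi_2=\xi_2+Yw_1$, with $v=(\xi_2,w_1)$.

Then $Z$ obeys a first-order linear system over $\mathbb F$ with input $w_1$. When $w_1=0$, a unit triangular change of variables, polynomial in $\rho$, turns this system into $L_2z_2=0$. Transport the norm of Lemma 3 through this change, and call its value at $Z$ $V_2$.

Put $d=\partial^kX\xi_2$. Since $\xi_2^{(k)}=-\Gamma_2z_2$ and $X$ has order less than $r$, the signal $d$ is an $\mathbb F$-linear function of $Z$. Hence there is an integer $N_0$, independent of $N_1$ and of the plant, such that
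$$D^+V_2\le-\tfrac14\rho^2V_2+\rho^{N_0}|w_1|,\qquad |d|\le\rho^{N_0}V_2. \tag{11}$$

*Step 4: the interconnection.* By (7) and (9), $L_1z_1=d$ and $w_1=\partial^r\Lambda_1z_1$. Let $V_1$ be the function of Lemma 3 for $z_1$. Choose $N_1=2N_0+2$ and, as in the small-gain construction of Jiang et al. (1996), put
$$U=\max(V_1,\ \rho^{N_0+1}V_2).$$
If the first term attains the maximum, then $|d|\le V_1/\rho$ and Lemma 3 applies. If the second does, use (8) and (11). In both cases $D^+U\le-\rho^2U/8$. Therefore $U=O(e^{-\rho/8})$.

The vector $(z_1,\dots,z_1^{(l-1)},Z)$ obeys a homogeneous linear system over $\mathbb F$. Every differential expression in it is therefore bounded by $U$ times a power of $\rho$. By (7), (9) and (10), all closed-loop states and $u$ are such expressions. They all tend to zero.

If $W$ has constant coefficients, (7) remains valid after freezing. The same estimates show that every frozen solution is $O(e^{-\rho^2t/8})$, which gives the eigenvalue bound. $\square$

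For the converse we treat two hypotheses together.

- **(H1)** $\mathcal P(\mathcal S)$ has a power-type PT controller.
- **(H0)** There is a $q$ such that, for every $\lambda>0$, some LTI controller of order $q$ gives $\lambda_{\max}(A_i)\le-\lambda$ for all plants of $\mathcal P(\mathcal S)$.

Let $\omega\in\{0,1\}$ indicate the case. Put $\mathcal D_1=\mathcal D$, and let $\mathcal D_0$ be the commutative polynomial ring over $\mathbb F$ in $\partial$. Set $\theta=\rho^{-\omega}\partial$. Then $\mathcal D_\omega$ embeds in the skew field $\mathcal K_\omega$ of formal Puiseux series $\sum_p\rho^p\varphi_p(\theta)$, with decreasing exponents, coefficients $\varphi_p\in\mathbb R(\theta)$, and product
$$\rho^p\varphi(\theta)\cdot\rho^{p'}\tilde\varphi(\theta)=\rho^{p+p'}\varphi(\theta+\omega p')\,\tilde\varphi(\theta).$$

The *weight* $\operatorname{wt}y$ is the largest exponent in $y$. We put $\operatorname{wt}0=-\infty$ and $\operatorname{wt}^+=\max(\operatorname{wt},0)$. Weights add under multiplication, the weight of a sum is at most the largest weight of its terms, and $\operatorname{wt}\partial=\omega$. On elements of weight at most zero, the coefficient of $\rho^0$ is a ring homomorphism to $\mathbb R(\theta)$, called the *residue*.

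A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. In the variable $\rho$, the field $\mathbb F$ is one.

**Lemma 5** (Aschenbrenner et al., 2024, Theorem A). *Let $\Xi$ be a differential polynomial in one unknown over a Hardy field. Suppose that $g_1<g_2$ in that field and $\Xi(g_1)<0<\Xi(g_2)$. Then some Hardy field extension contains a zero $g$ of $\Xi$ with $g_1<g<g_2$.*

**Lemma 6.** *Assume (H$\omega$). There are a matrix $R\in\mathcal D_\omega^{2\times(n+2)}$ and a number $\delta>0$, with $\delta=2$ if $\omega=1$, such that the following holds for each plant $[P,Q]$ of the family.*

*The vectors $RP,RQ$ form a basis of the right vector space $\mathcal K_\omega^2$. For a real polynomial vector $S$, write $RS=RP\,\alpha+RQ\,\beta$. Then:*

1. *If $S(0)=Q(0)$, then $\operatorname{wt}\beta\ge0$.*
2. *If $[P,Q+\eta s^6S]$ also belongs to the family, then $\operatorname{wt}\beta\le-\delta-4\omega$.*
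3. *If $\omega=0$ and $\beta\neq0$, the leading coefficient of $\beta$ is a polynomial in $\theta$.*

*The same statements hold for $\alpha$, with the two columns exchanged.*

**Proof.** Under (H1), let $K$ be the given controller. Under (H0), apply Tarski's transfer principle to the real closed field $\mathbb F$. It gives a matrix $K$ over $\mathbb F$ for which all closed-loop eigenvalues have real part at most $-\rho$. In either case the controller equations are
$$\begin{bmatrix}\partial I-K_{22}\\ K_{12}\end{bmatrix}z=\begin{bmatrix}K_{21}&0\\ -K_{11}&I\end{bmatrix}\begin{bmatrix}x\\ u\end{bmatrix}.$$
The matrix on the left has rank $q$. By Euclidean division, invertible row operations over $\mathcal D_\omega$ make it upper triangular, with nonzero diagonal and two zero rows. Write the last two equations as $R(x,u)=0$.

Substitute $(x,u)=P\xi_1+Q\xi_2$. Further invertible operations on these two rows, depending on $P$ but not on $Q$, make the second entry of $RP$ zero. Let $R'$ be the resulting second row. The closed loop is now upper triangular in $(z,\xi_1,\xi_2)$, and its last equation is
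$$L\xi_2=0,\qquad L=R'Q.$$
Let $L^0\in\mathbb F$ be the coefficient of $\partial^0$ in $L$.

*Case $\omega=1$.* Near $\tau$, a nonzero scalar operator can be solved for any smooth right-hand side. Recall that $\xi$ is a linear function of $x$. Thus $RP\ne0$, since otherwise $\xi=(1,0)$ would extend to a closed-loop solution. Every solution of $L\xi_2=0$ therefore extends to a closed-loop solution, and so tends to zero. In particular $L\ne0$.

We claim that
$$\operatorname{wt}L=\operatorname{wt}L^0. \tag{12}$$
Otherwise, let $\rho^p\varphi(\theta)$ be the leading term of $L$. Choose a rational $\vartheta$ with $0<\vartheta<p-\operatorname{wt}L^0$ and $\varphi(-\vartheta)\ne0$. Applying $L$ to the functions $1\pm\rho^{-\vartheta}$ gives
$$\pm\rho^{p-\vartheta}\big(\varphi(-\vartheta)+o(1)\big).$$
Lemma 5, applied to $L$ or $-L$, yields a solution tending to $1$. This contradiction proves (12).

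*Case $\omega=0$.* Every root of a diagonal entry of the triangular system is a closed-loop eigenvalue. Hence $RP\ne0$, $L\ne0$, and
$$L=L^0\prod_j(1-\partial/\lambda_j),\qquad |\lambda_j|\ge\rho.$$
This gives (12) and the stronger inequality
$$\operatorname{wt}(L-L^0)<\operatorname{wt}L^0. \tag{13}$$

In both cases $RP,RQ$ form a basis, and $\beta=L^{-1}R'S$. If $S(0)=Q(0)$, the coefficient of $\partial^0$ in $R'S$ is $L^0$. Thus $\operatorname{wt}(R'S)\ge\operatorname{wt}L$, which is item 1.

For item 2, the second plant has the operator $L+\eta R'S\partial^6$, with the same $L^0$. If $\omega=1$, applying (12) to both plants gives $\operatorname{wt}(R'S)+6\le\operatorname{wt}L$. If $\omega=0$, (13) gives $\operatorname{wt}\beta<0$, and one $\delta$ serves the finitely many pairs of plants.

Item 3 follows from (13). The argument is symmetric in the two columns. $\square$

**Lemma 7.** *Assume (H$\omega$). There are $y_2,\dots,y_J\in\mathcal K_\omega$ such that every equation of $\mathcal S$ holds approximately, in the sense that*
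$$\operatorname{wt}(ab-c)\le\operatorname{wt}^+a+\operatorname{wt}^+b-\delta. \tag{14}$$
*Moreover, $\operatorname{wt}(1+y_j\partial)\ge0$. If $\omega=0$, every nonzero $y_j$ has a polynomial leading coefficient.*

**Proof.** Write $RS=RP_0\,\alpha(S)+RQ_0\,\beta(S)$. The maps $\alpha,\beta$ are right linear over $\mathbb R[\partial]$. Put $y_j=\alpha(e_j)$ for $2\le j\le J$. Below, $\varepsilon$ stands for any element of weight at most $-\delta-2\omega$, and $\varepsilon'$ for any element of weight at most $-\delta$.

Apply item 2 of Lemma 6 to the plants (6) and to those of the equations $0\cdot y_j=0$. It shows that $\alpha(f_j)$ and $\beta(e_j)$ have weight at most $-\delta-4\omega$. Consequently $\alpha(a^f)=\varepsilon$ and $\beta(a^e)=\varepsilon$ for every form $a$.

For an equation $a\cdot b=c$, put $P=P_0+\eta a^f$ and $S=b^e+\eta c^f$. In the basis $RP,RQ_0$, the second coordinate of $RS$ is $\beta(S)-\beta(P)\alpha(P)^{-1}\alpha(S)$. Item 2 applied to (5) gives
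$$\beta(c^f)=\beta(a^f)\,\alpha(P)^{-1}\big(\alpha(b^e)+\varepsilon\big)+\varepsilon,\qquad \alpha(P)=1+\varepsilon. \tag{15}$$

Let $\kappa=\beta(f_0)\,\alpha(P_0+\eta f_0)^{-1}$. By item 1, $\operatorname{wt}\kappa\ge0$. For the equation $1\cdot y_j=y_j$, formula (15) becomes
$$\beta(f_j)=\kappa\big(\alpha(e_j)+\varepsilon\big).$$
Taking $j=0$ gives $\alpha(e_0)=1+\varepsilon$. Thus every form, evaluated at the chosen $y_j$, satisfies $\alpha(a^e)=a+\varepsilon'$ and $\beta(a^f)=\kappa(a+\varepsilon')$. Multiplying (15) on the left by $\kappa^{-1}$ gives
$$c=(a+\varepsilon')(1+\varepsilon')(b+\varepsilon')+\varepsilon',$$
which implies (14). The remaining claims follow from item 1, applied to $\alpha(e_0+se_j)$, and from item 3. $\square$

The next lemma is the source of integers in Theorem 2. Using an exponent in this way is a known device in differential algebra; see Denef and Lipshitz (1984).

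For nonzero elements of $\mathcal K_1$, write $y\equiv y'$ if $\operatorname{wt}(y-y')\le\operatorname{wt}y-2$. This equivalence relation respects products and inverses.

**Lemma 8.** *Let $0\ne y\in\mathcal K_1$ satisfy $\operatorname{wt}(\partial y-y\partial)\le\operatorname{wt}y-1$. Then $y\equiv\bar y(\partial)$ for a real Laurent polynomial $\bar y$. In particular, $\operatorname{wt}y$ is an integer.*

**Proof.** The leading term $\rho^p\varphi(\theta)$ commutes with $\partial=\rho\theta$, so
$$\varphi(\theta+1)/\varphi(\theta)=1+p/\theta.$$
Expansion at $\theta=\infty$ shows that $p$ is the degree of the rational function $\varphi$, and hence an integer. The quotient of the leading term by $\partial^p$ is a periodic rational function of $\theta$, so it is constant.

Subtract this multiple of $\partial^p$ from $y$. The commutator is unchanged. If the remainder has weight greater than $p-2$, the same argument shows that its leading term is a multiple of $\partial^{p-1}$. After that term is subtracted, the argument excludes any weight between $p-2$ and $p-1$. $\square$

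By the negative solution of Hilbert's tenth problem (Matiyasevich, 1993), there is an integer polynomial $\Pi(\ell,\nu)$, with $\nu$ a vector of variables, for which
$$\mathcal H=\{\ell\in\mathbb N:\ \Pi(\ell,\nu)=0\text{ for some integer vector }\nu\}$$
is undecidable. By the four-squares theorem we may take $\Pi$ even in each $\nu_i$. Integer zeros can then be taken nonnegative.

**Theorem 2.** *There is an algorithm that assigns to each $\ell\in\mathbb N$ a family $\mathcal P_\ell$ of controllable two-input plants with rational matrices and a common stabilizing constant gain. The state dimension is fixed, and the number of plants is bounded independently of $\ell$. For every $\tau>0$:*

1. *If $\ell\in\mathcal H$, then $\mathcal P_\ell$ has a freezable Laurent PT controller with bounded input.*
2. *If $\ell\notin\mathcal H$, then $\mathcal P_\ell$ has no power-type PT controller of any order.*

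*Hence Problem 2 is undecidable. It remains so if the controller is required to be rational in $t$, to be freezable, or to have bounded input.*

**Proof.** Take unknowns $\phi,\sigma$ and $h_i,p_i,p_i',\nu_i$. Let $g_i$ denote the form $1+h_i\partial$. Let $\mathcal S_\ell$ consist of
$$\sigma\cdot\sigma=\phi-1,\qquad \partial\cdot\phi=\phi(\partial+1),\qquad \partial\cdot g_i=g_i\partial, \tag{16}$$
$$g_i\cdot\phi=p_i,\qquad \phi\cdot g_i=p_i',\qquad p_i'\cdot\nu_i=(p_i-p_i')(\partial+1), \tag{17}$$
and the equation $\Pi(\ell,\nu)=0$. To put the last equation in the required shape, introduce the monomials in $\nu$ as further unknowns, one multiplication at a time. It then reads $0\cdot0=c$ for a form $c$, and only the coefficients of this form depend on $\ell$. Set $\mathcal P_\ell=\mathcal P(\mathcal S_\ell)$.

Suppose that $\Pi(\ell,\nu)=0$ with $\nu_i\in\mathbb N$. Take
$$\phi=2e^{t-\tau},\qquad \sigma=\sqrt{\phi-1},\qquad g_i(s)=\prod_{j=1}^{\nu_i}(1+s/j).$$
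The first two germs are analytic at $\tau$, and $h_i=(g_i-1)/s$ is a polynomial. The identities
$$g_i(\partial)\,\phi=\phi\,g_i(\partial+1),\qquad \big(g_i(s+1)-g_i(s)\big)(s+1)=\nu_i\,g_i(s)$$
show that (16) and (17) hold. Lemma 4 gives a meromorphic PT controller. Theorem 1, applied with the common stabilizing gain, proves item 1.

Conversely, suppose that a power-type PT controller exists. Take the elements supplied by Lemma 7, with $\omega=1$ and $\delta=2$. We have $\operatorname{wt}g_i\ge0$.

Since $-1$ is not a square in $\mathbb R(\theta)$, we have $\operatorname{wt}(1+\sigma^2)=2\operatorname{wt}^+\sigma$. By (14), the first equation of (16) gives $\operatorname{wt}\phi\ge0$. The other two equations show that $g_i$ and $e^{\tau-t}\phi$ satisfy the hypothesis of Lemma 8. Thus
$$g_i\equiv\bar g_i(\partial),\qquad \phi\equiv e^{t-\tau}\bar\phi(\partial),\qquad \bar\nu_i:=\operatorname{wt}g_i\in\mathbb N.$$

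The first two equations of (17) give $p_i\equiv g_i\phi$ and $p_i'\equiv\phi g_i$. Consequently
$$(p_i')^{-1}p_i\equiv\frac{\bar g_i(\partial+1)}{\bar g_i(\partial)}\equiv1+\bar\nu_i\partial^{-1}.$$
Since $\operatorname{wt}p_i'\ge0$, the third equation gives
$$\operatorname{wt}\Big(\nu_i-\big((p_i')^{-1}p_i-1\big)(\partial+1)\Big)\le\operatorname{wt}^+\nu_i-2.$$
Hence $\nu_i$ has weight at most zero and residue $\bar\nu_i$.

By (14) and induction, each monomial unknown has weight at most zero, and its residue is the corresponding monomial in $\bar\nu$. Taking residues in the last equation gives $\Pi(\ell,\bar\nu)=0$. Thus $\ell\in\mathcal H$. $\square$

In the frozen case all operators commute, so we need a different source of integers.

**Lemma 9** (Denef, 1978). *As $(g,h)$ ranges over the solutions of $g^2-(s^2-1)h^2=1$ in $\mathbb R[s]$, the values $h(1)$ are exactly the integers.*

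**Theorem 3.** *There is an algorithm that assigns to each $\ell\in\mathbb N$ a family $\mathcal Q_\ell$ of controllable two-input plants with rational matrices, of fixed state dimension and bounded cardinality. Every $\mathcal Q_\ell$ has a freezable Laurent PT controller. Moreover:*

1. *If $\ell\in\mathcal H$, then $\mathcal Q_\ell$ has a rapidly freezable PT controller, with bounded input and gains polynomial in $\rho$.*
2. *If $\ell\notin\mathcal H$, then for each $q$ the decay rates that LTI controllers of order $q$ achieve simultaneously on $\mathcal Q_\ell$ are bounded. In particular, no controller (2) is rapidly freezable.*

*Hence Problem 3 is undecidable, even for families known to have a freezable rational PT controller.*

**Proof.** Let $\mathcal Q_\ell$ be the family of the system
$$g_i\cdot g_i=p_i,\qquad h_i\cdot\big(h_i(\partial^2-1)\big)=p_i-1,$$
$$\phi\cdot\phi=p_0,\qquad \sigma\cdot\sigma=1-p_0,$$
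$$\partial\cdot\sigma=\sigma\partial+\Pi(\ell,h)-p'(\partial-1), \tag{18}$$
in the unknowns $g_i,h_i,p_i,\phi,\sigma,p_0,p'$. Monomials in $h$ are introduced as before.

This system always has a solution with meromorphic coefficients, namely
$$g_i=1,\quad h_i=p'=0,\quad \sigma=\Pi(\ell,0)(t-\tau),\quad \phi=\sqrt{1-\sigma^2}.$$
Lemma 4 and Theorem 1 give a freezable Laurent PT controller.

If $\ell\in\mathcal H$, Lemma 9 supplies polynomials $g_i,h_i$ with $\Pi(\ell,h(1))=0$. Take $\sigma=0$, $\phi=1$ and $p'=\Pi(\ell,h)/(s-1)$. This solution has constant coefficients, so Lemma 4 proves item 1.

For item 2, assume (H0) and apply Lemma 7 with $\omega=0$. The first line of (18) gives
$$\operatorname{wt}\big(g_i^2-(\partial^2-1)h_i^2-1\big)<2\max(\operatorname{wt}^+g_i,\operatorname{wt}^+h_i).$$
If this maximum were positive, cancellation of the leading terms would make $s^2-1$ a square in $\mathbb R(s)$. So $g_i$ and $h_i$ have weight at most zero. The same holds for $\phi$ and $\sigma$, because $-1$ is not a square. By (14), it then holds for all the monomial unknowns and for $p'$.

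The residues, denoted by bars, are real polynomials. Since $\mathcal K_0$ is commutative, they satisfy
$$\bar g_i^2-(s^2-1)\bar h_i^2=1,\qquad \Pi(\ell,\bar h)=(s-1)\bar p'.$$
By Lemma 9, $\bar h(1)$ is an integer zero of $\Pi(\ell,\cdot)$. Thus $\ell\in\mathcal H$.

Finally, the frozen values of any rapidly freezable controller establish (H0). $\square$

**Corollary 2.** *No algorithm decides whether finitely many controllable two-input plants with rational matrices can be simultaneously stabilized at every decay rate by LTI controllers of bounded order. When they can, the least sufficient order has no computable upper bound in terms of the plant matrices.*

**Proof.** The first claim follows from Theorem 3. For a given order, the property is a first-order sentence over the reals, and so is decidable. A computable bound on the order would therefore decide the problem. $\square$

**Remark 2.** Theorem 2 says nothing about exponentially growing or oscillating gains. Oscillation can change such problems completely: in discrete time, periodic controllers simultaneously stabilize any finite set of stabilizable and detectable plants (Khargonekar et al., 1985). Theorem 3 allows arbitrary gains, but it does not cover LTI controllers whose order grows with the required decay rate. The state dimension in both theorems is large, and we have not tried to reduce it.

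## 4. Example

The LTI condition in Corollary 1 is not automatic. Consider the two plants
$$\dot x=G_iu,\qquad G_1=\operatorname{diag}(1,1),\qquad G_2=\operatorname{diag}(2,-1).$$
For any LTI controller (2), the closed-loop determinants are $\det K$ and $-2\det K$. Real Hurwitz matrices of the same size have determinants of the same nonzero sign. So no LTI controller, of any order, stabilizes both plants.

Now use the first-order controller
$$\begin{bmatrix}u_1\\ u_2\\ \dot z\end{bmatrix}=\begin{bmatrix}0&6\rho^2&10\rho\\ 12&0&-105\\ \rho&\rho^2&-7\rho\end{bmatrix}\begin{bmatrix}x_1\\ x_2\\ z\end{bmatrix}. \tag{19}$$
With $w=(\rho x_1,\rho^2x_2,\rho z)^T$, the closed loops become $dw/d\ln\rho=M_iw$, where
$$M_1=\begin{bmatrix}1&6&10\\ 12&2&-105\\ 1&1&-6\end{bmatrix},\qquad M_2=\begin{bmatrix}1&12&20\\ -12&2&105\\ 1&1&-6\end{bmatrix}.$$
Their characteristic polynomials are $(s+1)(s^2+2s+5)$ and $(s+1)^3$. Hence $w\to0$, and $x$, $z$, $u$ and $\dot z$ all tend to zero. Thus (19) is a PT controller for both plants, although no PT controller for this pair is freezable.

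The matrix in (19) has determinant $-6\rho^3$. So $\det A_2(t)=12\rho^3>0$, and the $3\times3$ matrix $A_2(t)$ has a positive real eigenvalue at every $t<\tau$.

Regarding $z$ as a third plant state and $\dot z$ as a third input makes (19) a static state-feedback gain. Its entries are monomials in $\rho$, and its input is bounded. It therefore satisfies the hypotheses of Theorem 3 and Corollary 3 of Shakouri (2022) and contradicts their conclusions.

## 5. Conclusions

For a finite family with a power-type prescribed-time controller, freezing can be made safe exactly when the family has a common LTI stabilizer, and such a stabilizer may fail to exist. Whether a power-type prescribed-time controller exists at all is undecidable, already with two inputs and full state measurement. So is the existence of a prescribed-time controller whose frozen decay rates grow without bound. Any algorithmic test for these two properties must therefore be incomplete, or must restrict the plants or the controllers further.
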